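# Traffic Prediction by Matrix Completion: Global Convergence of Block Coordinate Descent with a Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yang and Jabari cast high-resolution traffic prediction as the completion of a matrix with one missing block. Their main theorem states that block coordinate descent approaches a block coordinate-wise minimizer at the rate $O(1/k)$. We strengthen it in three ways, for the same algorithm and for arbitrary data. Let $r_\star$ be the rank of the solution of the convex relaxation, and let $\kappa$ be the ratio of the spectral norm of the data to the penalty parameter. First, if the rank parameter is at least $(8+3\lceil\log_2\kappa\rceil)r_\star$, the algorithm converges to a *global* minimizer from almost every start. Second, the rate is then $O(1/k^2)$, which is best possible, and it is linear for almost all data. Third, the threshold is sharp up to an absolute constant: there are instances with attracting non-global local minimizers at a rank parameter of order $r_\star\log\kappa$. The key step is to show that the singular values of every stationary point decay geometrically.

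**Keywords:** Traffic prediction, matrix completion, block coordinate descent, global convergence, spurious local minimizers, displacement rank.

## 1 Introduction

Adaptive traffic signals act on detector states that change every second, so the forecasts that support them must be recomputed quickly and without supervision. Li, Yang and Jabari [1] stack training outputs and kernelized inputs in one matrix, in the manner of transductive matrix completion [2]. The forecasts form its only missing block. They fit a penalized factorization with $r$ columns by block coordinate descent. Their Theorems 3.1 and 3.2 state that the objective approaches its limit at the rate $C/(B+k)$ and that the limit is a Nash point. A Nash point can be far from optimal: the zero factorization is always one. Their theorems therefore leave open which forecast is computed and how $r$ should be chosen.

General convergence theory does not answer these questions. Hastie et al. [3] obtain an $O(1/k)$ bound on a stationarity measure for a related alternating scheme. Łojasiewicz arguments [4, 5] give convergence to a stationary point, with a rate governed by an unspecified exponent. Tao, Pan and Bi [6] find the exponent $1/2$ for the penalized factorization under full sampling and almost every penalty, and at a restricted class of stationary points under partial sampling. Josz and Ouyang [7] find the exponent $3/4$, hence the rate $O(1/k^2)$, for unpenalized overparameterized factorization and for sensing under restricted isometry. Building on [8], Li, Zhu and Tang [9] show that alternating minimization almost surely avoids strict saddles if the cross Hessian there has full rank.

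Global optimality requires information about the landscape. Rank-deficient second-order stationary points are known to be optimal [10], but that criterion does not say how large $r$ must be. Ge, Lee and Ma [11] exclude spurious local minimizers under incoherence and random sampling. The closest deterministic results are the sharp thresholds of Zhang [12], Ouyang, Pong and Yue [13], and McRae and Zhang [14]. These assume strong convexity of the loss, at least on low-rank matrices, and the required rank grows quadratically with its condition number. Here that condition number is infinite, since the loss ignores every rank-one matrix supported on the missing block.

This paper makes three contributions. First, we prove that every second-order stationary point is globally optimal once $r$ reaches an explicit threshold of order $r_\star\log(2\kappa)$. Independently of $\kappa$, a rank parameter of order $r_\star\log(1/\delta)$ gives relative error at most $\delta$. Second, above the threshold the algorithm of [1] almost surely reaches the global optimum at the rate $O(1/k^2)$, and generically at a linear rate. Third, we show that neither the order of the threshold nor the exponent $2$ can be improved. We assume no incoherence, random sampling or exact low rank.

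Our proofs are independent of those in [1]. In particular, we do not use Lemma 3 of [1], whose proof needs a positive lower bound on gradient norms that tend to zero.

Sec. 2 formulates the problem. Sec. 3 analyzes the algorithm and proves the main result, Theorem 3.2. Sec. 4 shows that the threshold is sharp, Sec. 5 shows that the rate is sharp, and Sec. 6 concludes.

## 2 Completion of One Missing Block: Problem Formulation

### 2.1 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The singular values $\sigma_j(\cdot)$ are listed in non-increasing order and padded with zeros.

Let $Y_{\rm tr}\in\mathbb R^{n\times T_{\rm tr}}$ hold the training outputs of $n$ sensors. Let $\Phi=[\Phi_{\rm tr}\ \ \Phi_{\rm te}]\in\mathbb R^{h\times(T_{\rm tr}+T_{\rm te})}$ hold the features. An infinite-dimensional feature space can be replaced by the span of these columns. Put

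$$Z=\begin{bmatrix}Y_{\rm tr}&0\\ \Phi_{\rm tr}&\Phi_{\rm te}\end{bmatrix},\qquad \mathsf PX=X-\Pi X\Gamma,$$

where the coordinate projectors $\Pi$ and $\Gamma$ select the first $n$ rows and the last $T_{\rm te}$ columns. Let $\bar\Pi=I-\Pi$ and $\bar\Gamma=I-\Gamma$. For $\mu>0$, the objective of [1] is

$$F(U,V)=\|\mathsf P(UV^\top)-Z\|_F^2+\mu\big(\|U\|_F^2+\|V\|_F^2\big).$$

The factors $U=[U_{\rm tr};U_{\rm te}]$ and $V=[V_{\rm tr};V_{\rm te}]$ have $r$ columns. The four blocks have $n$, $h$, $T_{\rm tr}$ and $T_{\rm te}$ rows. We write $W=[U;V]$ and call $Z-\mathsf P(UV^\top)$ the *residual* of $W$.

### 2.2 The Convex Problem

For every $r$ we have $F\ge F_\star$, where

$$F_\star=\min_X\ \|\mathsf PX-Z\|_F^2+2\mu\|X\|_* .$$

This holds because $2\|X\|_*$ is the minimum of $\|U\|_F^2+\|V\|_F^2$ over factorizations $X=UV^\top$ [15, Lemma 5.1]. Let $X_\star$ be a minimizer; Lemma 1 shows that it is unique. Let $r_\star$ be its rank and $Y_\star$ its upper right block, the optimal forecast.

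Let $s$ be the number of eigenvalues of the kernel matrix $\Phi^\top\Phi$ that exceed $\mu^2$. Define

$$\kappa=\|Z\|/\mu,\qquad r_0=\min\big\{\,n+s,\ \ (8+3\lceil\log_2\kappa\rceil)\,r_\star\big\}.$$

We assume $\kappa>1$, which only excludes the trivial case $X_\star=0$. Dividing $Z$ by $\mu$ and $W$ by $\sqrt\mu$, we take $\mu=1$ in all lemmas and proofs.

Let $W_\star=[U_\star;V_\star]$ be a factorization of $X_\star$ with $r_\star$ columns and $U_\star^\top U_\star=V_\star^\top V_\star$. Let $R_\star$ be its residual. The optimality condition $R_\star\in\partial\|X_\star\|_*$ reads

$$\|R_\star\|\le1,\qquad R_\star V_\star=U_\star,\qquad R_\star^\top U_\star=V_\star .$$

For any $R$ with $\mathsf PR=R$, define

$$d(R)=2\langle R,Z\rangle-\|R\|_F^2,\qquad \mathsf S(R)=\begin{bmatrix}I&-R\\-R^\top&I\end{bmatrix},\qquad g_R(W)=\langle \mathsf S(R)W,W\rangle .$$

The form $g_R$ is non-negative when $\|R\|\le1$. Expanding the squares gives, for $W$ with any number of columns,

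$$F(W)=d(R)+\|Z-\mathsf P(UV^\top)-R\|_F^2+g_R(W).\tag{1}$$

Write $X=UV^\top$, $\Delta=X-X_\star$ and $\varphi=F(W)-F_\star$. Taking $R=R_\star$ in (1) gives $F_\star=d(R_\star)$ and

$$\varphi=\|\mathsf P\Delta\|_F^2+g_{R_\star}(W).\tag{2}$$

**Lemma 1 (Control of the Missing Block).** *Every $W$ satisfies $\|\Delta\|_F^2\le\max\{3,8\|V\|^2\}\,\varphi$. In particular, $X_\star$ is unique. On bounded sets,*

$$WW^\top-W_\star W_\star^\top=O(\varphi^{1/2}).\tag{3}$$

*Proof.* Put $g=g_{R_\star}(W)$. Since $\|R_\star\|\le1$, both $\|U-R_\star V\|_F^2$ and $\|V-R_\star^\top U\|_F^2$ are at most $g$. Since $X_\star=R_\star X_\star^\top R_\star$,

$$\Delta-R_\star\Delta^\top R_\star=(U-R_\star V)V^\top+R_\star V(V-R_\star^\top U)^\top .$$

The right side has Frobenius norm at most $2\|V\|\sqrt g$. Because $\Pi R_\star\Gamma=0$,

$$\Pi R_\star\Delta^\top R_\star\Gamma=\Pi R_\star(\bar\Pi\Delta\bar\Gamma)^\top R_\star\Gamma,$$

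and the block $\bar\Pi\Delta\bar\Gamma$ is observed. Hence $\|\Pi\Delta\Gamma\|_F\le\|\mathsf P\Delta\|_F+2\|V\|\sqrt g$, so $\|\Delta\|_F^2\le3\|\mathsf P\Delta\|_F^2+8\|V\|^2g$. The first claim now follows from (2).

For (3), use $UU^\top-U_\star U_\star^\top=\Delta R_\star^\top+U(U-R_\star V)^\top$ and the analogous identity for $VV^\top$. ∎

## 3 Block Coordinate Descent Algorithm

### 3.1 The Iteration and Its Limit Points

Starting from $V^{[0]}$, Algorithm 1 of [1] repeats the updates

$$\begin{aligned}
U_{\rm tr}&\leftarrow Y_{\rm tr}V_{\rm tr}(V_{\rm tr}^\top V_{\rm tr}+\mu I)^{-1},&
U_{\rm te}&\leftarrow\Phi V(V^\top V+\mu I)^{-1},\\
V_{\rm tr}&\leftarrow(Y_{\rm tr}^\top U_{\rm tr}+\Phi_{\rm tr}^\top U_{\rm te})(U^\top U+\mu I)^{-1},&
V_{\rm te}&\leftarrow\Phi_{\rm te}^\top U_{\rm te}(U_{\rm te}^\top U_{\rm te}+\mu I)^{-1}.
\end{aligned}$$

(The updates in [1] are written with $2\mu$. We use the same penalty in the objective and in the updates.) The first line minimizes $F$ over $U$, and the second minimizes it over $V$. The forecast after $k$ iterations is $\widehat Y^{[k]}=U_{\rm tr}^{[k]}V_{\rm te}^{[k]\top}$.

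Since $t/(1+t^2)\le1/2$, each updated block of $V$ has norm at most $\kappa/2$ when $\mu=1$. Thus

$$\|V\|^2\le\kappa^2/2\tag{4}$$

at all iterates with $k\ge1$ and at all stationary points.

The next two lemmas are general tools. The first is the standard argument of [4, 5].

**Lemma 2 (Algorithm Convergence).** *For $k\ge1$, put $\delta_k=\|W^{[k+1]}-W^{[k]}\|_F$. Then*

$$F(W^{[k]})-F(W^{[k+1]})\ge\delta_k^2,\qquad\|\nabla F(W^{[k]})\|_F\le(2+\kappa^2)\delta_k .\tag{5}$$

*From every start, the iterates converge to a stationary point. If $\overline W$ is a local minimizer and $V^{[0]}$ is close enough to $\overline V$, then $F(W^{[k]})\ge F(\overline W)$ for all $k\ge1$.*

*Proof.* Each subproblem is quadratic with Hessian at least $2I$, which gives the first inequality. The gradient in $V$ vanishes at $W^{[k]}$, and the gradient in $U$ vanishes at $(U^{[k+1]},V^{[k]})$. The Hessian in $U$ is at most $2(1+\|V^{[k]}\|^2)I$, so (4) gives the second inequality.

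Let $\overline W$ be a cluster point of the iterates or a local minimizer. Cluster points exist because $F$ is coercive. The Łojasiewicz inequality for the polynomial $F$ gives a ball $\mathcal B$ about $\overline W$ on which $\|\nabla F\|_F\ge c|F-F(\overline W)|^\theta$, with $c>0$ and $0<\theta<1$. Put $f_k=F(W^{[k]})-F(\overline W)$. If $W^{[k]}\in\mathcal B$ and $f_{k+1}\ge0$, then (5) and concavity give

$$\delta_k\le c'\big(f_k^{1-\theta}-f_{k+1}^{1-\theta}\big).$$

For a cluster point, $f_{k+1}\ge0$ always holds. For a local minimizer, it follows from $W^{[k]}\in\mathcal B$ after shrinking $\mathcal B$, because the iteration is continuous and fixes $\overline W$. Summing shows that a run that comes close enough to $\overline W$ stays in $\mathcal B$ and has finite length. Its limit is stationary by (5). Both claims follow. ∎

A stationary point is *second-order stationary* if its Hessian is positive semidefinite. The next lemma follows the approach of [8, 9], with Sard's theorem in place of their invertibility hypotheses.

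**Lemma 3 (Saddle Points).** *For Lebesgue almost every $V^{[0]}$, the limit is second-order stationary.*

*Proof.* The map $\Psi:V^{[k]}\mapsto V^{[k+1]}$ is real analytic. At a stationary point, let $H_{ij}$ be the blocks of the Hessian, so that $H_{11},H_{22}\succ0$. Then $D\Psi=H_{22}^{-1}H_{21}H_{11}^{-1}H_{12}$. If the Hessian is not positive semidefinite, neither is its Schur complement $H_{22}-H_{21}H_{11}^{-1}H_{12}$. In that case $D\Psi$ has an eigenvalue above $1$.

Let $q$ be such a fixed point of $\Psi$. Split the space into the invariant subspaces $\mathcal U\ne0$ and $\mathcal V$ of $D\Psi(q)$ for the eigenvalues of modulus $>1$ and $\le1$. In suitable norms on these subspaces, a small open ball $\mathcal B$ about $q$ has the following property. If $x,x'\in\mathcal B$ and the $\mathcal U$-component of $x-x'$ is at least as long as its $\mathcal V$-component, then the same holds for $\Psi(x)-\Psi(x')$, and the $\mathcal U$-component grows by at least a fixed factor $\lambda>1$.

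Let $\mathcal T(\mathcal B)$ be the set of points whose whole orbit lies in $\mathcal B$. By this property, it meets each translate of $\mathcal U$ at most once. It is therefore null by Fubini's theorem.

The maximal rank of the derivative of the iterate $\Psi^j$ is positive and non-increasing in $j$. It thus equals some $\nu\ge1$ for all $j\ge j_0$, and by analyticity it is attained off a null set. Choose an open ball $\mathcal B'$ about $q$ with $\Psi^i(\mathcal B')\subset\mathcal B$ for $0\le i\le j_0$, and a closed ball $\mathcal B''\subset\mathcal B'$ about $q$. The set $\mathcal A=\Psi^{j_0}(\mathcal T(\mathcal B''))$ is compact and lies in $\Psi^{j_0}(\mathcal B')$. Its preimage under $\Psi^{j_0}$ in $\mathcal B'$ lies in $\mathcal T(\mathcal B)$ and is null.

For $j\ge j_0$, near a point of rank $\nu$, the map $\Psi^j$ is in suitable coordinates the projection of a box onto a $\nu$-dimensional manifold $\mathcal M$. By Fubini's theorem, the preimage of $\mathcal A$ in this box is null if and only if $\mathcal H^\nu(\mathcal A\cap\mathcal M)=0$, where $\mathcal H^\nu$ is Hausdorff measure. Moreover, a smooth map sends its points of rank below $\nu$ to an $\mathcal H^\nu$-null set [16, Theorem 3.4.3]. Applied to $\Psi^{j_0}$ on $\mathcal B'$, these facts give $\mathcal H^\nu(\mathcal A)=0$. The converse implication then shows that $(\Psi^j)^{-1}(\mathcal A)$ is null for every $j\ge j_0$.

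An orbit that converges to an interior point of $\mathcal B''$ eventually lies in $\mathcal A$, so its start belongs to a null set. Countably many such interiors cover all the points $q$. ∎

### 3.2 Geometric Decay at Stationary Points

Let $W$ be stationary, with residual $R$. Then $RV=U$ and $R^\top U=V$, and so $U^\top U=V^\top V$. Hence

$$U=E\Sigma^{1/2}O^\top,\qquad V=Q\Sigma^{1/2}O^\top,\qquad RQ=E,\qquad R^\top E=Q,\tag{6}$$

where $X=E\Sigma Q^\top$ is a compact singular value decomposition and $O$ has orthonormal columns. The left and right singular vectors of $R$ with singular value above $1$ are orthogonal to the ranges of $E$ and $Q$, respectively. Also $g_R(W)=0$, so $F(W)=d(R)$.

The next lemma is the key step. It adapts the principle that matrices of low displacement rank have rapidly decaying singular values [17, 18]. Here the displacement relation is an inequality whose coefficients depend on the stationary point. The zero block of $R$ supplies the necessary spectral gap.

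**Lemma 4 (Geometric Decay).** *For every $r$, every stationary point satisfies*

$$\sigma_{j+3r_\star}(X)\le\tfrac14\sigma_j(X)\quad(j\ge1),\qquad\sigma_{3r_\star+1}(X)\le\tfrac12 .$$

*Proof.* Put $M_1=E^\top\Pi E$, $M_2=Q^\top\Gamma Q$ and $M=(M_1+M_2)/2\succeq0$. The training columns are fully observed and $V^\top=U^\top R$, so

$$(I+UU^\top)R\bar\Gamma=(R+X)\bar\Gamma=(R_\star+X_\star)\bar\Gamma .$$

If $X_\star\bar\Gamma Qc=0$, then $\Pi Ec=\Pi R\bar\Gamma Qc=\Pi(I+UU^\top)^{-1}R_\star\bar\Gamma Qc$. Hence

$$|\Pi Ec|\le|\bar\Gamma Qc|\qquad\text{whenever }X_\star\bar\Gamma Qc=0.\tag{7}$$

Inequality (7) says that $c^\top Mc\le|c|^2/2$ on a subspace of codimension at most $r_\star$. Therefore $M$ has at most $r_\star$ eigenvalues above $1/2$.

Next, $R=R_\star+\mathsf PX_\star-X+\Pi X\Gamma$, and $\mathsf PX_\star$ has rank at most $2r_\star$. If $(\mathsf PX_\star)Qc=0$, then

$$|c|^2=(Ec)^\top RQc\le|c|^2-c^\top\Sigma c+(M_1c)^\top\Sigma(M_2c).$$

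Since $\Sigma\succeq0$, it follows that

$$c^\top\Sigma c\le(M_1c)^\top\Sigma(M_2c)\le(Mc)^\top\Sigma(Mc).$$

Require in addition that $c$ be orthogonal to the eigenvectors of $M$ with eigenvalue above $1/2$, and that the first $j-1$ coordinates of $Mc$ vanish. Then $c^\top\Sigma c\le\sigma_j(X)|c|^2/4$. We have imposed at most $3r_\star+j-1$ linear conditions, so the Courant–Fischer theorem gives the first claim.

For the second claim, put $c'=(I+\Sigma)^{-1}c$. By (6), and because the feature rows and training columns are observed,

$$\bar\Pi Ec=\bar\Pi(X_\star+R_\star)Qc',\qquad\bar\Gamma Qc=\bar\Gamma(X_\star+R_\star)^\top Ec'.$$

Impose $X_\star Qc'=0$, $X_\star^\top Ec'=0$ and the condition in (7). Then $|\bar\Pi Ec|\le|c'|$ and $|\Pi Ec|\le|\bar\Gamma Qc|\le|c'|$. Thus $|c|^2\le2|(I+\Sigma)^{-1}c|^2$ on a subspace of codimension at most $3r_\star$. This forces $1+\sigma_{3r_\star+1}(X)\le\sqrt2$. ∎

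**Theorem 3.1 (Global Optimality).** *Let $W$ be a second-order stationary point of $F$.*

1. *If $r>3mr_\star$ for an integer $m\ge1$, then $F(W)\le(1+2\cdot4^{-m})F_\star$.*
2. *If $r\ge r_0$, then $F(W)=F_\star$ and $UV^\top=X_\star$.*

*Proof.* If $\|R\|\le1$, then (1) at $W_\star$ gives $F_\star\ge d(R)=F(W)$, and both claims hold. So suppose that $\|R\|=1+\eta$ with $\eta>0$, and let $(a,b)$ be a leading singular pair of $R$.

We first use the familiar rank-one escape direction; compare [10, 13, 19]. Choose a unit vector $v\in\mathbb R^r$ with $|Uv|^2=|Vv|^2=\sigma_r(X)$. Using (1), the equation $\mathsf S(R)W=0$ and the orthogonality noted after (6),

$$F(U+tav^\top,V+tbv^\top)-F(W)\le2t^2\big(\sigma_r(X)-\eta\big)+O(|t|^3).$$

Second-order stationarity therefore implies

$$\eta\le\sigma_r(X).\tag{8}$$

Evaluating (1) at $W_\star$ gives $\varphi\le-g_R(W_\star)=2(\langle R,X_\star\rangle-\|X_\star\|_*)$. Truncate the singular values of $R$ at $1$ to write $R=R'+R''$, where $\|R'\|\le1$, $\|R''\|=\eta$ and $E^\top R''=0$. The matrix $(I-EE^\top)X_\star=-(I-EE^\top)\Delta$ has rank at most $r_\star$. Hence

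$$\varphi\le2\eta\,\|(I-EE^\top)X_\star\|_*\le2\eta\min\big\{\|X_\star\|_*,\ \sqrt{r_\star}\,\|\Delta\|_F\big\}.\tag{9}$$

If $r>3mr_\star$, Lemma 4 and (8) give $\eta\le2\cdot4^{-m}$. Since $2\|X_\star\|_*\le F_\star$, the first claim follows.

For the second claim we show that $\eta>0$ is impossible. Suppose first that $r\ge(2+3m)r_\star$ with $m=2+\lceil\log_2\kappa\rceil$. The Eckart–Young theorem gives $r_\star\sigma_{2r_\star}(X)^2\le\|\Delta\|_F^2$. By (8) and Lemma 4,

$$\sqrt{r_\star}\,\eta\le4^{-m}\sqrt{r_\star}\,\sigma_{2r_\star}(X)\le\frac{\|\Delta\|_F}{16\kappa^2}.$$

Lemma 1, (4) and (9) now give

$$\|\Delta\|_F^2\le4\kappa^2\varphi\le8\kappa^2\sqrt{r_\star}\,\eta\,\|\Delta\|_F\le\tfrac12\|\Delta\|_F^2 .$$

Thus $\Delta=0$ and $R=R_\star$, contradicting $\eta>0$.

Suppose instead that $r\ge n+s$. By (8), $X$ has rank $r$. By (6), $X+R$ has at least $r+1$ singular values above $1$, namely $1+\sigma_j(X)$ for $j\le r$, and $1+\eta$. Deleting its first $n$ rows leaves $\Phi$, which has $s$ such singular values. Interlacing gives $r+1\le n+s$, a contradiction. ∎

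### 3.3 Convergence Rate to a Global Minimizer

Call the data *nondegenerate* if $\sigma_{r_\star+1}(Z-\mathsf PX_\star)<\mu$.

**Lemma 5 (Gradient Inequality).** *Let $r\ge r_\star$. Near any global minimizer, $\|\nabla F\|_F\ge c\,\varphi^{3/4}$ for some $c>0$. For nondegenerate data, the exponent $3/4$ can be replaced by $1/2$.*

*Proof.* Multiplying $W$ on the right by an orthogonal matrix changes neither side. By the polar decomposition, we may thus assume that $W_\star^\dagger W=[G\ \ 0]$, with $G\succeq0$ of order $r_\star$. Here $\dagger$ denotes the pseudoinverse. Partition $W=[W_1\ \ W_2]$ accordingly. By (3),

$$G^2=W_\star^\dagger WW^\top W_\star^{\dagger\top}=I+O(\varphi^{1/2}),\qquad W_1G=WW^\top W_\star^{\dagger\top}=W_\star+O(\varphi^{1/2}).$$

Hence $D=W_1-W_\star=O(\varphi^{1/2})$. Using (3) again gives $\|W_2\|_F=O(\varphi^{1/4})$.

Let $R$ be the residual of $W$ and $S=\mathsf S(R)$, so that $\nabla F(W)=2SW$. By (1),

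$$\varphi\le g_R(W)-g_R(W_\star)=\langle SW_2,W_2\rangle+2\langle SW_1,D\rangle-\langle SD,D\rangle .$$

By (2), $\|R-R_\star\|\le\varphi^{1/2}$, so $S\succeq-\varphi^{1/2}I$. Consequently

$$\varphi\le\|\nabla F(W)\|_F\big(\|W_2\|_F+\|D\|_F\big)+O(\varphi^{3/2}),$$

which proves the first claim.

For nondegenerate data, the kernel of $\mathsf S(R_\star)\succeq0$ is exactly the range of $W_\star$. The columns of $W_2$ are orthogonal to this range. Then (2) gives $\|W_2\|_F^2=O(\varphi)$, and the second claim follows. ∎

**Lemma 6 (Generic Data).** *Lebesgue almost all $(Y_{\rm tr},\Phi)$ are nondegenerate.*

*Proof.* For a proper convex function $\psi$ and almost every $z$, any minimizer $x$ of $\psi-\langle z,\cdot\rangle$ satisfies $z\in\operatorname{ri}\partial\psi(x)$ [20, Corollary 3.5]. Apply this on the range of $\mathsf P$, with $\psi(R)=\frac12\|R\|_F^2$ for $\|R\|\le1$ and $\psi=+\infty$ otherwise. By (1), the minimizer for $z=Z$ is $R_\star$.

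Let $E_1$ and $Q_1$ hold the singular vectors of $R_\star$ with singular value $1$. The normal cone of the spectral unit ball at $R_\star$ is $\{E_1KQ_1^\top:K\succeq0\}$. The range of $\mathsf P$ meets the interior of this ball, and linear maps preserve relative interiors. So for almost every $Z$ we have $Z=R_\star+\mathsf P(E_1KQ_1^\top)$ with $K\succ0$. The matrix $E_1KQ_1^\top$ then satisfies the optimality condition, so it equals $X_\star$ by Lemma 1. Thus $E_1$ has exactly $r_\star$ columns. ∎

We can now state the main result.

**Theorem 3.2 (Global Convergence Rate).** *Fix any data, any $\mu>0$ with $\kappa>1$, and any $r\ge r_0$. For Lebesgue almost every $V^{[0]}$, the iterates converge to a global minimizer of $F$, and there is $C<\infty$ such that, for all $k\ge1$,*

$$0\le F(U^{[k]},V^{[k]})-F_\star\le\frac C{k^2},\qquad\|\widehat Y^{[k]}-Y_\star\|_F\le\frac Ck .$$

*For nondegenerate data, and hence for almost all data, both errors are at most $C\rho^k$ for some $\rho<1$.*

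*If $r\ge r_0$ is replaced by $r>3mr_\star$ for an integer $m\ge1$, then for almost every $V^{[0]}$ the limiting objective value is at most $(1+2\cdot4^{-m})F_\star$.*

*Proof.* The statements about the limit follow from Lemmas 2 and 3 and Theorem 3.1.

Let $r\ge r_0$ and $\varphi_k=F(W^{[k]})-F_\star$. We may assume that every $\varphi_k$ is positive. For large $k$, (5) and Lemma 5 give $\varphi_k-\varphi_{k+1}\ge c\,\varphi_k^{3/2}$. By convexity of $t\mapsto t^{-1/2}$,

$$\varphi_{k+1}^{-1/2}-\varphi_k^{-1/2}\ge\tfrac12\varphi_k^{-3/2}(\varphi_k-\varphi_{k+1})\ge c/2 .$$

Summing gives $\varphi_k=O(k^{-2})$. For nondegenerate data, (5) and Lemma 5 give $\varphi_k-\varphi_{k+1}\ge c\,\varphi_k$, which is linear convergence. The bounds on the forecast follow from Lemma 1 and (4). ∎

An objective error of $\delta$ therefore takes $O(\delta^{-1/2})$ iterations, and generically $O(\log(1/\delta))$. The bound in [1] is $O(\delta^{-1})$ and is measured against a Nash point. The sufficient choice $r=n+s$ can be read from the kernel matrix before the algorithm is run.

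## 4 Sharpness of the Rank Threshold

### 4.1 A Test for Local Minimizers

Define the $r\times r$ matrix

$$\Lambda(W)=V_{\rm tr}^\top(I+V_{\rm tr}V_{\rm tr}^\top)^{-1}V_{\rm tr}+U_{\rm te}^\top(I+U_{\rm te}U_{\rm te}^\top)^{-1}U_{\rm te}.$$

**Lemma 7 (Local Minimizers).** *Let $W$ be stationary with residual $R$, and let $\eta\ge0$. If $\|R\|\le1+\eta$ and $\Lambda(W)\succ6\eta I$, then $W$ is a local minimizer and $UV^\top$ has rank $r$.*

*Proof.* By (6), $\ker U=\ker V\subset\ker\Lambda(W)$, which gives the rank.

Let $(a_i,b_i)$ be the singular pairs of $R$ with singular value above $1$. For another point $W'$, put $X'=U'V'^\top$, $x_i=U'^\top a_i$ and $z_i=V'^\top b_i$. Since $X^\top a_i=0$ and $Xb_i=0$, we have $(X'-X)^\top a_i=V'x_i$ and $(X'-X)b_i=U'z_i$. The training columns and feature rows are observed. By Bessel's inequality, $\|\mathsf P(X'-X)\|_F^2$ is therefore at least $\sum_i|V'_{\rm tr}x_i|^2$ and at least $\sum_i|U'_{\rm te}z_i|^2$.

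The remaining singular directions contribute non-negatively to $g_R(W')$. So (1) gives

$$F(W')-F(W)\ge\sum_i\big(q_i-\eta(|x_i|^2+|z_i|^2)\big),\qquad q_i=\tfrac12|V'_{\rm tr}x_i|^2+\tfrac12|U'_{\rm te}z_i|^2+|x_i-z_i|^2 .$$

For any matrix $A$, the matrix $A^\top(I+AA^\top)^{-1}A$ is bounded above by both $A^\top A$ and $I$. Hence

$$\begin{aligned}
x_i^\top\Lambda(W')x_i&\le|V'_{\rm tr}x_i|^2+2|U'_{\rm te}z_i|^2+2|x_i-z_i|^2,\\
z_i^\top\Lambda(W')z_i&\le2|V'_{\rm tr}x_i|^2+|U'_{\rm te}z_i|^2+2|x_i-z_i|^2 .
\end{aligned}$$

The right sides add up to at most $6q_i$. Since $\Lambda(W')\succ6\eta I$ for $W'$ near $W$, we obtain $F(W')\ge F(W)$ there. ∎

### 4.2 Symmetric Instances

Take $n=h=T_{\rm tr}=T_{\rm te}=p$. List the testing columns first, so that the missing block is the upper left one and $V=[V_{\rm te};V_{\rm tr}]$. For $p\times p$ matrices $C$ and $B=B^\top$, put

$$\mathcal R(C,B)=\begin{bmatrix}0&C\\C^\top&B\end{bmatrix},\qquad S_\pm=I-C^\top C\mp B .$$

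We call $S_\pm$ the *slacks* of $\mathcal R(C,B)$. Completing the square gives

$$\begin{bmatrix}x\\z\end{bmatrix}^\top\big(I\mp\mathcal R(C,B)\big)\begin{bmatrix}x\\z\end{bmatrix}=|x\mp Cz|^2+z^\top S_\pm z.\tag{10}$$

Given $K_\pm\succeq0$, write $K_\pm=L_\pm L_\pm^\top$ with $L_\pm$ of full column rank, and put $J=I+K_++K_-$. Let $\mathcal W(C,K_\pm)$ be the point

$$U=\begin{bmatrix}CL_+&-CL_-\\L_+&L_-\end{bmatrix},\qquad V=\begin{bmatrix}CL_+&CL_-\\L_+&-L_-\end{bmatrix}.$$

Direct multiplication gives

$$\mathsf P(UV^\top)=\mathcal R\big(C(J-I),K_+-K_-\big),\qquad\Lambda=2\big(L_+^\top J^{-1}L_+\oplus L_-^\top J^{-1}L_-\big).\tag{11}$$

If $S_\pm K_\pm=0$, then also $\mathcal R(C,B)V=U$ and $\mathcal R(C,B)U=V$.

### 4.3 Local Minimizers at Logarithmic Rank

**Theorem 4.1 (Sharpness).** *There is an absolute constant $\gamma>1$ with the following property. For all integers $m\ge1$ and $p\ge5$, there is an instance with*

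$$\mu=1,\qquad n=mp,\qquad1\le r_\star\le4m,\qquad\kappa\le\gamma^p,$$

*for which $F$ has a non-global local minimizer at $r=mp$. From a nonempty open set of starts, the objective values of the iterates stay bounded away from $F_\star$.*

These instances have $r\ge r_\star\log\kappa/(4\log\gamma)$, so the second term of $r_0$ is optimal up to a constant factor. Also $s\le r_\star$, because $\Phi$ is a submatrix of $X_\star+R_\star$. Taking $m=1$ thus shows that the first term $n+s$ cannot be replaced by $n+s-4$.

The construction couples a large $2\times2$ block to a small block of order $p-2$. At the local minimizer the large block lacks one direction, but the gradient in favor of that direction is tiny. The omission acts on the small block as a rank-one perturbation, which activates enough directions there to use up all the spare columns.

*Proof.* Let $m=1$ and $\ell=p-3$. All $O(\cdot)$ terms have absolute constants and, for matrices, refer to the spectral norm.

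*Step 1: The small block.* Define $y\in\mathbb R^\ell$ by $y_i=100^{-i}$, and let $K_0=\frac25\operatorname{diag}(y_i^2)$. Let $D_0$ have diagonal entries $\frac14$ and off-diagonal entries $\frac52y_iy_j/(y_i^2+y_j^2)$. Then

$$D_0K_0+K_0D_0=yy^\top-2K_0.\tag{12}$$

In dimension $\ell+1$, put

$$u=\begin{bmatrix}y\\1\end{bmatrix},\qquad K_1=K_0\oplus0,\qquad D_1=\begin{bmatrix}D_0&-D_0y\\-y^\top D_0&\frac14\end{bmatrix},$$

$$G_+=0_\ell\oplus1,\qquad G_-=2(I-D_1)-G_+ .$$

The off-diagonal row sums of $D_0$ are at most $5/99$, and $|D_0y|<0.004$. Thus $\|D_1-\frac14I\|<0.06$ and $G_-\succeq\frac13I$. For $\tau>0$, define

$$J_1=I+\tau(K_1+3uu^\top),\qquad\tilde J_1=I+2\tau uu^\top,\qquad\tilde D_1=\tilde J_1^{-1}J_1D_1J_1\tilde J_1^{-1},$$

$$\tilde G_\pm=G_\pm+D_1-\tilde D_1\mp\tau(K_1-uu^\top).$$

We have $J_1\tilde J_1^{-1}=I+\tau(K_1+uu^\top)+O(\tau^2)$ and $\tilde G_\pm=G_\pm+O(\tau)$. The first $\ell$ coordinates of $D_1u$ vanish. By (12), the leading $\ell\times\ell$ block of $\tilde G_+$ is therefore

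$$\tau\big(yy^\top-K_0-D_0K_0-K_0D_0\big)+O(\tau^2)=\tau K_0+O(\tau^2).$$

Fix $\tau=c_1y_\ell^2$, with $c_1$ a sufficiently small absolute constant. Taking the Schur complement of the last diagonal entry of $\tilde G_+-\tau^2I$, and using $G_-\succeq\frac13I$, we get

$$\tilde G_\pm\succeq\tau^2I.\tag{13}$$

*Step 2: The instance.* Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and put

$$H=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad N=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.$$

These positive definite matrices satisfy

$$H^{-1}N+NH^{-1}=6e_2e_2^\top,\qquad e_1^\top(e_1e_1^\top+N)^{-1}e_1=\tfrac23 .\tag{14}$$

Fix $\varepsilon=c_2\tau^4$, with $c_2$ a sufficiently small absolute constant; in particular $p\varepsilon\le1$. Put $w=\sqrt{3\tau}\,u$ and

$$A_+=\varepsilon^{-3}H,\qquad A_-=\varepsilon^{-2}e_1e_1^\top,\qquad\tilde A_\pm=A_\pm+\varepsilon^{-2}N,$$

$$\Xi_\pm=\mp\varepsilon^{-1}we_1^\top A_\pm^\dagger,\qquad\tilde\Xi_\pm=\mp\varepsilon^{-1}we_1^\top\tilde A_\pm^{-1}.$$

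The last four matrices are $O(\varepsilon)$. With blocks of sizes $2$ and $\ell+1$, write

$$\mathcal K(A,\Xi)=\begin{bmatrix}I\\\Xi\end{bmatrix}A\begin{bmatrix}I&\Xi^\top\end{bmatrix},\qquad\mathcal S(G,\Xi)=\begin{bmatrix}-\Xi^\top\\I\end{bmatrix}G\begin{bmatrix}-\Xi&I\end{bmatrix},$$

so that $\mathcal S(G,\Xi)\mathcal K(A,\Xi)=0$. Define

$$\begin{aligned}
K_+&=\mathcal K(A_+,\Xi_+)+(0\oplus\tau K_1),&S_+&=\mathcal S(G_+,\Xi_+),\\
K_-&=\mathcal K(A_-,\Xi_-),&S_-&=\mathcal S(G_-,\Xi_-)-(24\varepsilon e_2e_2^\top\oplus0),\\
\tilde K_\pm&=\mathcal K(\tilde A_\pm,\tilde\Xi_\pm),&\tilde S_\pm&=\mathcal S(\tilde G_\pm,\tilde\Xi_\pm).
\end{aligned}$$

Since $G_+K_1=0$ and $A_-e_2=0$, we have $S_\pm K_\pm=0$. Also $\tilde S_\pm\tilde K_\pm=0$ and $\tilde S_\pm\succeq0$.

The lower left blocks of $K_\pm$ and $\tilde K_\pm$ both equal $\mp\varepsilon^{-1}we_1^\top$. By (14), the trailing blocks of $K_+$, $K_-$, $\tilde K_+$ and $\tilde K_-$ are, in that order,

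$$\tau K_1+O(\varepsilon),\qquad3\tau uu^\top,\qquad O(\varepsilon),\qquad2\tau uu^\top.\tag{15}$$

Hence $J=I+K_++K_-$ and $\tilde J=I+\tilde K_++\tilde K_-$ are block diagonal. Their trailing blocks are $J_1+O(\varepsilon)$ and $\tilde J_1+O(\varepsilon)$. Their leading blocks are $\varepsilon^{-3}(H+O(\varepsilon))$, and the leading block of $\tilde J-J$ is exactly $2\varepsilon^{-2}N$.

Put $D=I-\frac12(S_++S_-)$ and $B=\frac12(S_--S_+)$, and define $\tilde D$ and $\tilde B$ from $\tilde S_\pm$ in the same way. Then

$$D=\begin{bmatrix}I+12\varepsilon e_2e_2^\top+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&D_1\end{bmatrix},\qquad\tilde D=\begin{bmatrix}I+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&\tilde D_1\end{bmatrix}.\tag{16}$$

Both matrices are positive definite. With $C=D^{1/2}$, the instance is

$$Z=\mathcal R\big(CJ,\ B+K_+-K_-\big).$$

Its norm is of order $\varepsilon^{-3}$, so $1<\kappa\le\gamma^p$ for an absolute constant $\gamma$.

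*Step 3: A local minimizer of rank $p$.* The matrices $K_+$ and $K_-$ have ranks $\ell+2$ and $1$, so $W=\mathcal W(C,K_\pm)$ has $p$ columns. By (11), its residual is $R=\mathcal R(C,B)$, whose slacks are $S_\pm$. Thus $W$ is stationary. Since $S_\pm\succeq-24\varepsilon I$, (10) gives $\|R\|\le1+24\varepsilon$.

The block estimates of Step 2 give

$$\begin{aligned}
J^{-1/2}K_+J^{-1/2}&=\big(I_2\oplus\tau J_1^{-1/2}K_1J_1^{-1/2}\big)+O(\varepsilon^{1/2}),\\
J^{-1/2}K_-J^{-1/2}&=\big(0\oplus3\tau J_1^{-1/2}uu^\top J_1^{-1/2}\big)+O(\varepsilon^{1/2}).
\end{aligned}$$

The main terms have ranks $\ell+2$ and $1$, and their nonzero eigenvalues are at least $\tau y_\ell^2/5\ge\tau^2$. By (11), the eigenvalues of $\Lambda(W)$ are twice the nonzero eigenvalues of the left sides. Hence

$$\Lambda(W)\succeq\big(2\tau^2-O(\varepsilon^{1/2})\big)I\succ144\,\varepsilon I .$$

By Lemma 7, $W$ is a local minimizer and $UV^\top$ has rank $p$.

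*Step 4: The global solution has rank at most four.* We construct a primal–dual pair with a small gap. Put $C'=CJ\tilde J^{-1}$ and $W'=\mathcal W(C',\tilde K_\pm)$. By (11), the residual of $W'$ is $\mathcal R(C',B')$, where

$$B'=B+(K_+-\tilde K_+)-(K_--\tilde K_-).$$

The leading and off-diagonal blocks of $B'-B$ vanish. By (15), its trailing block is $\tau(K_1-uu^\top)+O(\varepsilon)$. The definition of $\tilde G_\pm$ then gives $B'=\tilde B+O(\varepsilon)$.

Next,

$$J\tilde J^{-1}=\big(I-2\varepsilon NH^{-1}+O(\varepsilon^2)\big)\oplus\big(J_1\tilde J_1^{-1}+O(\varepsilon)\big).$$

Let $D'=C'^\top C'=\tilde J^{-1}JDJ\tilde J^{-1}$. By (14) and (16), the terms of order $\varepsilon$ cancel in the leading block of $D'$. Thus $D'-\tilde D=O(\varepsilon)$, and the leading block of $D'-\tilde D$ is $O(\varepsilon^2)$. Both $D'$ and $\tilde D$ have spectrum in $[\frac18,2]$.

Let $\operatorname{ch}(A)$ be the upper triangular Cholesky factor of $A$. This map is Lipschitz in the Frobenius norm on the convex set $\{\frac18I\preceq A\preceq2I\}$, with an absolute constant. Indeed, differentiating $A=L^\top L$ shows that $\dot LL^{-1}$ is the upper triangular part of $L^{-\top}\dot AL^{-1}$ with its diagonal halved. Also, the first two columns of $\operatorname{ch}(A)$ depend only on the leading $2\times2$ block of $A$.

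Write $C'=O_1\operatorname{ch}(D')$ with $O_1$ orthogonal, and put $\tilde C=O_1\operatorname{ch}(\tilde D)$. Then $\|C'-\tilde C\|_F=O(\sqrt p\,\varepsilon)$, and the first two columns of $C'-\tilde C$ are $O(\varepsilon^2)$.

The matrix $\tilde R=\mathcal R(\tilde C,\tilde B)$ has slacks $\tilde S_\pm\succeq0$, so $\|\tilde R\|\le1$ by (10). Apply (1) with $\tilde R$, first at $W_\star$ and then at $W'$. Using (10) and $\tilde S_\pm\tilde K_\pm=0$,

$$\begin{aligned}
\|R_\star-\tilde R\|_F^2&\le F_\star-d(\tilde R)\le F(W')-d(\tilde R)\\
&=2\|(C'-\tilde C)\tilde J^{1/2}\|_F^2+\|B'-\tilde B\|_F^2\\
&=O(\varepsilon^4\cdot\varepsilon^{-3}+p\varepsilon^2)=O(\varepsilon).
\end{aligned}$$

The data and the mask are symmetric and $X_\star$ is unique. So $R_\star$ has the form $\mathcal R(C_\star,B_\star)$, and its slacks are $\tilde S_\pm+O(\varepsilon^{1/2})$. By (13) and the choice of $\varepsilon$, their trailing blocks are positive definite. Each slack therefore has a kernel of dimension at most $2$. By (10), each of the eigenvalues $1$ and $-1$ of $R_\star$ has multiplicity at most $2$. The optimality condition requires at least $r_\star$ singular values equal to $1$, so $r_\star\le4$.

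*Step 5: Conclusion.* Since $p>4\ge r_\star$, we have $UV^\top\ne X_\star$, and Lemma 1 gives $F(W)>F_\star$. The value $F_\star$ is attained with $p$ columns, so $W$ is not a global minimizer.

For general $m$, take the Kronecker product of every block with $I_m$. This preserves $\kappa$, the optimality condition of $X_\star$ and the hypotheses of Lemma 7, and it multiplies both ranks by $m$. Lemma 2 supplies the open set of starts. ∎

## 5 Small Illustrative Example

The following instance shows that the exponent $2$ in Theorem 3.2 cannot be increased. Take

$$\mu=n=T_{\rm tr}=T_{\rm te}=1,\qquad Y_{\rm tr}=0,\qquad\Phi=\operatorname{diag}(2,1).$$

Then $X_\star=[0;\operatorname{diag}(1,0)]$, $s=1$ and $r_0=2$. Let $r\ge2$, and let $V^{[0]}$ have rank two, as almost every start does.

Every update gives $U_{\rm tr}=0$. Put $G_{2k}=V^{[k]}V^{[k]\top}$ and $G_{2k-1}=U_{\rm te}^{[k]}U_{\rm te}^{[k]\top}$. The updates become $G_{j+1}=\Phi(I+G_j)^{-1}G_j(I+G_j)^{-1}\Phi$. These matrices are bounded and positive definite, and

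$$G_{j+1}^{-1}=\Phi^{-1}\big(G_j^{-1}+2I+G_j\big)\Phi^{-1}.$$

Hence $(G_j^{-1})_{22}=O(j)$, and so $(G_j)_{22}\ge1/(G_j^{-1})_{22}\ge c/j$ for some $c>0$. On the other hand, $(V_\star V_\star^\top)_{22}=0$, so (3) gives $(G_{2k})_{22}=O(\varphi_k^{1/2})$. Together with Theorem 3.2, this shows that for every $r\ge r_0$ and almost every start,

$$F(U^{[k]},V^{[k]})-F_\star=\Theta(k^{-2}).$$

## 6 Conclusions

With a rank parameter of order $r_\star\log(2\kappa)$, the block coordinate descent method of [1] almost surely computes the unique forecast of the convex relaxation, whatever the data. Its objective error is $O(1/k^2)$ and generically decays linearly. Both the order of the threshold and the worst-case exponent are optimal.

Two questions remain open. As in [1], the constant in the rate depends on the instance and on the start, and we have no explicit bound on the time spent near saddle points. Also, the instances of Theorem 4.1 use general real outputs and features. A smaller threshold may hold for binary detector states with a particular kernel.
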